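\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{The Sharp Reverse Urysohn Inequality in High Dimensions\\ from Strong Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taking OpenAI's strong-slicing theorem as an external input, we prove the reverse Urysohn inequality with its exact constant in all sufficiently large dimensions. In these dimensions, every convex body has a linear image whose mean width is at most that of a regular simplex of the same volume, and simplices are the only extremal bodies. The proof normalises the body by the Cheng--Yau metric of a cone and applies the maximum principle over its projective images.
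\end{abstract}

\section{Introduction}

For a convex body $K\subset\R^n$ with support function $h_K$, let $w(K)=\E h_K(G)$, where $G$ is a standard Gaussian vector. This is the mean width of $K$, up to a factor depending only on $n$. At fixed volume, balls minimise surface area, diameter and mean width. Each of these inequalities has a reverse problem, in which one first passes to the best linear image of the body and then asks which body is worst.

For surface area the answer is the simplex, by Ball's theorem \cite{Ball}. For the diameter the same answer was conjectured by Makai. Zhang \cite[Appendix~A]{Zhang} recently deduced it from the strong-slicing theorem of OpenAI \cite[Theorem~1.1]{OpenAI}. That theorem states that the covariance matrix $\Sigma_K$ of the uniform measure on any convex body $K\subset\R^n$ satisfies
\begin{equation}\label{eq:slicing}
 \frac{\det\Sigma_K}{\vol(K)^2}\le\frac{(n!)^2}{(n+1)^{n+1}(n+2)^n}.
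\end{equation}
Zhang normalises the covariance, bounds the volume from below by \eqref{eq:slicing}, and bounds each width by a one-dimensional inequality.

This leaves the mean width. Put
\[
 \mathcal W_n(K)=\inf_{A\in\operatorname{GL}_n(\R)}\frac{w(AK)}{\vol(AK)^{1/n}}.
\]
The reverse Urysohn problem asks:
\begin{center}
\emph{Which convex bodies in $\R^n$ maximise $\mathcal W_n$?}
\end{center}
Results of Figiel, Tomczak-Jaegermann and Pisier \cite{FT,Pisier} show that $\mathcal W_n(K)$ exceeds its value for the ball by a factor of at most $C\log n$. The optimal order $\sqrt{\log n}$ was obtained independently by Paouris and Pathak \cite{PP} and by Bizeul \cite{Bizeul}. Thus simplices are extremal up to a universal factor. The exact problem is covered by Ball's theorem when $n=2$, and is recorded as open for $n\ge3$ in \cite[Section~1.3.3]{PP}. Barthe \cite{Barthe} proved that the simplex has the largest mean width in John's position. It also has the largest volume in that position, so his theorem does not bound the quotient.

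We solve the problem in all sufficiently large dimensions. Write $m=n+1$, and let $\Delta\subset\R^m$ be the convex hull of the standard basis. Its $n$-dimensional volume is $\sqrt m/n!$. Its mean width $w_m$ is the expected maximum of $m$ independent standard Gaussian variables.

\begin{theorem}\label{thm:main}
Assume the strong-slicing inequality \eqref{eq:slicing}. There is an absolute constant $n_0$ such that, for $n\ge n_0$, every convex body $K\subset\R^n$ admits an invertible linear map $A$ with
\[
 \frac{w(AK)}{\vol(AK)^{1/n}}\le\frac{w(\Delta)}{\vol(\Delta)^{1/n}}
 =w_{n+1}\left(\frac{n!}{\sqrt{n+1}}\right)^{1/n}.
\]
For these $n$, the right-hand side equals $\mathcal W_n(K)$ if and only if $K$ is a simplex.
\end{theorem}

We do not compute $n_0$, and the dimensions $3\le n<n_0$ remain open. The input \eqref{eq:slicing} is used only in Lemma~\ref{lem:volume}.

The proof follows the plan of \cite{Zhang}, with two changes. We replace the covariance by the Hessian of the canonical barrier of a cone, which still controls the volume. Bounds on individual widths cannot give the right mean width, so we then vary the body through its projective images (Section~\ref{sec:barrier}). The idea of combining projective variations with strong slicing is due to Klartag \cite{Klartag}, who applied it to Mahler's conjecture.

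The Laplacian of the normalised mean width involves only the support function and the third derivative of the barrier. Section~\ref{sec:tensor} shows that the large eigenvalues of the associated Gaussian matrix come from almost orthogonal directions, which behave like the vertices of a simplex. Section~\ref{sec:maxima} compares these directions with $\Delta$. Section~\ref{sec:ineq} proves a differential inequality, which forces any competitor to be very close to a simplex. Section~\ref{sec:local} treats such bodies directly, and Section~\ref{sec:proof} completes the proof.

Throughout, $m$ is large and
\[
 s=\sqrt{2\log m},\qquad L=1000,\qquad a=10^{-3},\qquad x_0=(1-a)s.
\]
We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the operator norm, and $\Phi,\varphi$ for the standard Gaussian distribution function and density. The letter $C$ denotes absolute constants that do not depend on the parameters chosen later. Constants in $O(\cdot)$ may depend on those parameters.

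\section{Normalisation by the canonical barrier}\label{sec:barrier}

Let $\mathcal C\subset\R^m$ be the cone over $K\times\{1\}$, and let $\mathcal D$ be the interior of its dual cone. We use the following theorem of Cheng--Yau and Calabi \cite{CY,Calabi}, in the form given by Hildebrand \cite{Hildebrand} and Fox \cite{Fox}. There is a smooth convex function $F$ on $\mathcal D$, tending to $+\infty$ at the boundary, such that
\[
 \det\nabla^2F=e^{2F},\qquad F(t\theta)=F(\theta)-m\log t,
\]
and the metric $\nabla^2F$ has nonpositive Ricci curvature. A linear change of coordinates alters $F$ only by the constant that the first equation requires.

For $\theta\in\mathcal D$, put
\[
 K_\theta=(\nabla^2F(\theta))^{-1/2}\{x\in\mathcal C:\ip\theta x=1\},
 \qquad W(\theta)=w(K_\theta).
\]
At $\theta_0=(0,\ldots,0,1)$, the body $K_{\theta_0}$ is an affine image of $K$. Define $U(\theta)=\log\int_{\mathcal C}e^{-\ip\theta x}\,dx$.

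\begin{lemma}\label{lem:volume}
We have $\vol(K_\theta)=e^{U(\theta)-F(\theta)}\vol(\Delta)$. If \eqref{eq:slicing} holds, then $U\ge F$.
\end{lemma}

\begin{proof}
By homogeneity, $u=(\nabla^2F(\theta))^{1/2}\theta$ has length $\sqrt m$, and $K_\theta$ lies in $\{\ip ux=1\}$. A change of variables gives $e^{U-F}=n!\vol(K_\theta)/\sqrt m$.

In coordinates where the section at $\theta$ is $K'\times\{1\}$ with $K'$ centred, we have $e^U=n!\vol(K')$ and
\[
 \nabla^2U=(n+1)(n+2)\Sigma_{K'}\oplus(n+1).
\]
Hence \eqref{eq:slicing} says that $\det\nabla^2U\le e^{2U}$. Dilate a cross-section of $\mathcal D$ by a factor $t>1$ about an interior point, and let $F_t$ be the barrier of the resulting linear image of $\mathcal D$. The function $U-F_t$ is constant on rays and tends to $+\infty$ at the boundary of the cross-section of $\mathcal D$. At its minimum, $\nabla^2U\succeq\nabla^2F_t$, so $e^{2U}\ge e^{2F_t}$. Thus $U\ge F_t$ everywhere. Let $t\downarrow1$.
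\end{proof}

Fix a point of $\mathcal D$, choose coordinates in which $\nabla^2F=I$ there, and call the point $u$. Let $T=-\frac12\nabla^3F(u)$. Write $T(z)$ for the symmetric matrix $T(z,\cdot,\cdot)$, write $T_l$ for its value at the $l$-th basis vector, and put
\[
 D=I-\sum_lT_l^2.
\]
Homogeneity gives $T(u)=I$ and $\nabla F(u)=-u$. Differentiating $\log\det\nabla^2F=2F$ once and twice gives
\begin{equation}\label{eq:MA}
 \tr T(z)=\ip uz,\qquad \sum_l\partial_l^2\nabla^2F=2I+4\sum_lT_l^2.
\end{equation}
The Ricci tensor at $u$ is $-D$. Consequently,
\begin{equation}\label{eq:tensor}
 |u|^2=m,\qquad T(u)=I,\qquad Du=0,\qquad |T(z)|^2=|z|^2-\ip{Dz}z\le|z|^2.
\end{equation}
In particular $F$ is self-concordant, so $\mathcal D$ contains the open unit ball about $u$ \cite[Theorem~4.1.5]{Nesterov}. Equivalently, $K_u$ lies in the unit ball.

Suppose that the support function of $K$ is smooth away from the origin. Then the support function $h$ of $K_u$ is smooth away from $\R u$. Its Hessian is bounded by a multiple of the inverse distance to that line, which justifies the differentiations below. For a standard Gaussian $G\in\R^m$, write
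\[
 h=h(G),\quad X=\nabla h(G),\quad H=\nabla^2h(G),\quad N=T(G),\quad M=hI-N.
\]
Thus $H\succeq0$, $|X|\le1$ and $\ip XG=h$.

\begin{lemma}\label{lem:laplace}
In these coordinates,
\[
 \sum_l\partial_l^2W(u)=\mathcal E:=\E\bigl[\tr(HM^2)+2\ip X{MX}-\ip X{DG}\bigr].
\]
\end{lemma}

\begin{proof}
Put $B(y)=(\nabla^2F(u+y))^{-1/2}$. At $y=0$ we have $\partial_lB=T_l$, and \eqref{eq:MA} gives
\[
 \sum_l\partial_l^2B=-\Bigl(I+2\sum_lT_l^2\Bigr)+3\sum_lT_l^2=-D.
\]
Now $W(u+y)=\E t(y)$, where $t=h(B(y)G-ty)$. If $z_l$ is the $l$-th column of $-M$, implicit differentiation yields
\[
 \partial_lt=\ip X{z_l},\qquad
 \partial_l^2t=\ip{Hz_l}{z_l}+\ip X{\partial_l^2B\,G}-2X_l\ip X{z_l}.
\]
Sum over $l$.
\end{proof}

\section{The third-derivative tensor}\label{sec:tensor}

This section and the next use only the symmetry of $T$ and \eqref{eq:tensor}. All bounds are uniform in $T$.

\subsection{Almost rank-one directions}

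Fix a sufficiently small absolute constant $\eta_0>0$. Consider all unit vectors $v_j$ such that
\[
 T(v_j)v_j=\sigma_jv_j,\qquad\sigma_j\ge\sqrt{1-\eta_0}.
\]
For each of them, put
\[
 E_j=T(v_j)-\sigma_jv_jv_j^\top,\quad e_j=|E_j|,\quad D_j=\ip{Dv_j}{v_j},\quad
 \rho_j=e_j^2+D_j^2,\quad c_{ij}=\ip{v_i}{v_j}.
\]
From \eqref{eq:tensor} we obtain
\begin{equation}\label{eq:basic}
 E_jv_j=0,\qquad1-\sigma_j^2=D_j+e_j^2,\qquad\sigma_j\ip{v_j}u=1,\qquad|Dv_j-D_jv_j|\le e_j.
\end{equation}
For the last bound, note that $\ip{Dv_j}z=-\ip{E_j}{T(z)}$ when $z\perp v_j$. In particular, $\rho_j\le\eta_0$ and $|Dv_j|^2\le\rho_j$. For $0<\eta\le\eta_0$, let $J_\eta=\{j:\sigma_j^2\ge1-\eta\}$.

\begin{lemma}\label{lem:directions}
There are finitely many such vectors, say $v_1,\ldots,v_k$. They satisfy
\[
 \sum_{i\ne j}c_{ij}^2\le Ce_j^2,\qquad\sum_jv_jv_j^\top\preceq(1+6\eta_0)I.
\]
For $0<\eta\le\eta_0$,
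\begin{equation}\label{eq:remainder}
 \Bigl|T-\sum_{j\in J_\eta}\sigma_jv_j^{\otimes3}\Bigr|^2\le m-|J_\eta|+C\sum_j\rho_j.
\end{equation}
Finally, for fixed $\eta$, a unit vector $y$ with $|T(y)y|=1-o(1)$ is within $o(1)$ of some $\pm v_j$ with $j\in J_\eta$.
\end{lemma}

\begin{proof}
For $i\ne j$ we have $v_i\ne\pm v_j$, and $T(v_i)v_j=T(v_j)v_i$ gives
\[
 c_{ij}(\sigma_iv_i-\sigma_jv_j)=E_jv_i-E_iv_j.
\]
The left side has length at least $|c_{ij}|\sigma_i(1-c_{ij}^2)^{1/2}$, and the right side at most $(e_i+e_j)(1-c_{ij}^2)^{1/2}$. Hence $|c_{ij}|\le3\sqrt{\eta_0}$, and the family is finite. Computing $T(v_j,v_i,v_i)$ in two ways gives $\sigma_ic_{ij}=\sigma_jc_{ij}^2+\ip{E_jv_i}{v_i}$, so $|c_{ij}|\le2|E_jv_i|$.

With $Q=\sum_jv_jv_j^\top$, it follows that $\sum_{i\ne j}c_{ij}^2\le4\|Q\|e_j^2$. The Gram matrix of the matrices $v_jv_j^\top$ thus has norm at most $1+4\eta_0\|Q\|$. Since $\ip{T(z)}{v_jv_j^\top}=\sigma_j\ip z{v_j}$, we get $(1-\eta_0)\|Q\|\le1+4\eta_0\|Q\|$. This proves the first two bounds.

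Now restrict all sums, including $Q$, to $J_\eta$. The left side of \eqref{eq:remainder} equals
\[
 m-|J_\eta|+\tr D(Q-I)+\sum_je_j^2+\sum_{i\ne j}\sigma_i\sigma_jc_{ij}^3.
\]
As $Q-I\preceq Q^2-Q$, the trace is at most $\sum_{i\ne j}c_{ij}\ip{Dv_i}{v_j}\le C\sum_j\rho_j$.

For the last assertion, let $z=T(y)y/|T(y)y|$. Then $1-o(1)=T(y,y,z)\le((1+\ip yz^2)/2)^{1/2}$. After a change of sign of $y$, we obtain $T(y,y,y)\to1$ and hence $|T(y)-yy^\top|\to0$. At a small fixed angle $t$ from $y$, the function $T(x,x,x)$ is at most $\cos^3t+\sin^3t+o(1)$, which is bounded away from $1$. It therefore has a local maximum on the sphere inside this cap, with value $1-o(1)$. That point is one of the $v_j$.
\end{proof}

We measure the distance from the tensor of a simplex by
\[
 \kappa=|m-k|+\sum_{j\le k}\rho_j.
\]
By \eqref{eq:remainder}, $k\le m+C\sum_j\rho_j$. Since $\rho_j\ge\eta^2/4$ outside $J_\eta$, the right side of \eqref{eq:remainder} is $O(\kappa)$ for fixed $\eta$.

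\subsection{Gaussian matrix series}

Let $A(G)=\sum_lG_lA_l$, with $A_l$ symmetric $r\times r$ matrices. Tropp's consequence of Lieb's concavity theorem \cite[Sections~3--4]{Tropp} gives $\E\tr\exp(\beta A(G)-\frac{\beta^2}2\sum A_l^2)\le r$. By Jensen's inequality and optimisation in $\beta$, every random unit vector $x$ satisfies
\begin{equation}\label{eq:tropp}
 \E\ip x{A(G)x}\le\Bigl(2\log r\;\E\sum_l|A_lx|^2\Bigr)^{1/2}.
\end{equation}
The next lemma describes near-equality. Its proof uses a random partition of unity, in the manner of IMS localisation for Schr\"odinger operators.

\begin{lemma}\label{lem:near}
Consider a sequence of series with $\sum A_l^2\preceq I$ and $r\to\infty$, and put $t=\sqrt{2\log r}$. Suppose that random unit vectors $x$ satisfy $\E\ip x{A(G)x}\ge(1-o(1))t$. Then there are random unit vectors $y$ such that $\E yy^\top-\E xx^\top\to0$ in trace norm and $\sum_l\ip y{A_ly}^2\to1$ in probability.
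\end{lemma}

\begin{proof}
Replacing $x$ by an independent uniform unit vector with probability $1/t$, we may assume that $\bar\varrho=\E xx^\top\succeq I/(tr)$. Minimising over symmetric $B$, put
\[
 \mathcal F(\beta)=\min_B\bigl(\E\log\tr e^{\beta A(G)+B}-\tr B\bar\varrho\bigr).
\]
At the minimiser, the trace-one matrix $\varrho(G)$ proportional to $e^{\beta A(G)+B}$ has mean $\bar\varrho$. By the Gibbs variational principle, $\mathcal F$ is convex with subgradient $e(\beta)=\E\tr\varrho A(G)$, and
\[
 \mathcal F(\beta)=\beta e(\beta)-\E\tr\varrho\log\varrho,\qquad
 \mathcal F(0)\le t^2/2,\qquad\mathcal F(t)\ge(1-o(1))t^2.
\]
Gaussian integration by parts bounds $e(\beta)/\beta$ by the expected sum of the squared entries of the $A_l$ in an eigenbasis of $\varrho$, each weighted by the logarithmic mean of the two eigenvalues. The logarithmic mean of $p,q$ is at most $(p+q)/2-(\sqrt p-\sqrt q)^2/4$. Hence
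\[
 e(\beta)\le\beta(1-\mathcal Q/4),\qquad\mathcal Q=\E\sum_l|[A_l,\varrho^{1/2}]|^2.
\]
Since $\int_0^t(\beta-e(\beta))\,d\beta=o(t^2)$, some $\beta=(1-o(1))t$ has $e(\beta)=(1-o(1))t$. For this $\beta$, we have $\mathcal Q=o(1)$, and the mean entropy of $\varrho$ is $o(\log r)$.

Let $G'$ be an independent Gaussian vector and put $Z=\varrho(G')^{1/2}\bar\varrho^{-1/2}$. Then $\E Z^\top Z=I$ and
\[
 \bigl(A_l-\E Z^\top A_lZ\bigr)\bar\varrho^{1/2}
 =\E Z^\top\bigl(Z[A_l,\bar\varrho^{1/2}]-[A_l,\varrho(G')^{1/2}]\bigr).
\]
The function $\varrho\mapsto|[A_l,\varrho^{1/2}]|^2$ is convex \cite{WY}, so the squared norms of these matrices sum to at most $4\mathcal Q$. Applying \eqref{eq:tropp} to the matrices $A_l-\E Z^\top A_lZ$ gives $\E\ip{Zx}{A(G)Zx}\ge(1-o(1))t$.

Change measure by the density $|Zx|^2\le tr$, and put $y=Zx/|Zx|$. The marginal laws of $G$ and $G'$ are unchanged, and $\E[yy^\top\mid G']=\varrho(G')$. Thus $\E yy^\top=\bar\varrho$. Since $\E(\|A(G)\|-t)_+=o(t)$, we also have $\ip y{A(G)y}/t\to1$ in probability. By the entropy bound, $y$ is within $o(1)$, in probability, of a spectral subspace of $\varrho(G')$ of dimension $r^{o(1)}$.

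Fix $\delta>0$. Given $G'$, take the supremum of $\ip z{A(G)z}$ over $z$ in the unit ball of that subspace with $\sum_l\ip z{A_lz}^2\le(1-\delta)^2$. Under the original measure, this is a $(1-\delta)$-Lipschitz function of $G$ with mean $o(t)$. It exceeds $(1-\delta/2)t$ with probability $o(1/(tr))$, and hence with probability $o(1)$ under the new measure. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:rect}
Let $Z=\sum G_lZ_l$ have at most $2m$ rows and columns. Suppose that one of $\|\sum Z_lZ_l^\top\|$ and $\|\sum Z_l^\top Z_l\|$ is at most $C\delta$ and the other is at most $C$. Then $\|Z\|\le\delta's$ with probability $1-O(m^{-2L})$, where $\delta'\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
We follow the integration-by-parts proof of the noncommutative Khintchine inequality. Pad $Z$ to a square matrix, with singular values $t_i$. In the singular bases, the array $b_{ij}=\sum_l(Z_l)_{ij}^2$ has, say, row sums at most $C\delta$ and column sums at most $C$. Integration by parts bounds $\E\sum t_i^{2p}$ by the expectation of
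\[
 \sum_{q=0}^{p-1}\sum_{i,j}t_i^{2q}t_j^{2p-2-2q}b_{ij}
 +\sum_{q=0}^{p-2}\sum_{i,j}t_i^{2q+1}t_j^{2p-3-2q}\sqrt{b_{ij}b_{ji}}.
\]
By H\"older's inequality, the inner sums are at most $C\delta^{q/(p-1)}\sum t_i^{2p-2}$ and $C\sqrt\delta\sum t_i^{2p-2}$, respectively. Iterating gives $\E\|Z\|^{2p}\le2m\,(C+Cp/\log(1/\delta))^p$. Apply Markov's inequality with $p=\lceil3L\log m\rceil$.
\end{proof}

\subsection{A spectral gap}

Put $g_j=\ip{v_j}G$ and $N_\eta=N-\sum_{j\in J_\eta}(g_j-x_0)_+v_jv_j^\top$. The factor $\kappa$ in the next bound is essential for an exact result.

\begin{proposition}\label{prop:gap}
For $0<\eta\le\eta_0$ there is $c=c(\eta)>0$ such that, for large $m$,
\[
 \PP\{\lambda_{\max}(N_\eta)>(1-c)s\}\le\kappa m^{-1-c}+O(m^{-2L}).
\]
\end{proposition}

\begin{proof}
All sums over $j$ run over $J_\eta$. Let $T'=T-\sum\sigma_jv_j^{\otimes3}$ and $\Sigma=\sum_l(T'_l)^2$. By Lemma~\ref{lem:directions},
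\[
 \|\Sigma\|\le C,\qquad\ip{\Sigma v_j}{v_j}=|T'(v_j)|^2\le Ce_j^2,\qquad\tr\Sigma=O(\kappa).
\]
Moreover, $N_\eta=T'(G)+\sum\hat g_jv_jv_j^\top$, where $\hat g_j\le x_0$ and $|\hat g_j|\le|g_j|$.

We first claim that, for some $c'>0$ and every orthogonal projection $P$,
\begin{equation}\label{eq:compress}
 \PP\{\lambda_{\max}(PN_\eta P)>(1-c')s\}\le m^{-1-c'}\operatorname{rank}P.
\end{equation}
Otherwise there are counterexamples with $m\to\infty$ and $c'\to0$. Take the direct sum of $\lceil sm^{1+c'}/\operatorname{rank}P\rceil$ independent copies of $PNP$, each acting on the range of $P$. Its dimension is $m^{1+o(1)}$. With probability $1-o(1)$, some copy contains a unit vector $x$ with $\ip x{Nx}\ge\ip x{N_\eta x}\ge(1-o(1))s$. On the remaining event choose $x$ arbitrarily in the first copy.

The vector $y=(y^i)$ from Lemma~\ref{lem:near} satisfies $\sum_i|T(y^i)y^i|^2\to1$. It therefore concentrates in one copy, where it approaches some $\pm v_j$ by Lemma~\ref{lem:directions}. Hence $\E\ip{\Sigma x}x\le C\eta_0+o(1)$. Applying \eqref{eq:tropp} to the direct sum of the copies of $PT'(G)P$ gives
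\[
 \E\ip x{N_\eta x}\le(C\sqrt{\eta_0}+o(1))s+(1+6\eta_0)x_0\le(1-a/2)s.
\]
This contradiction proves \eqref{eq:compress}.

Now fix a small $\delta>0$ and put $J'=\{j\in J_\eta:e_j>\delta\}$. Let $P$ be the spectral projection of $\Sigma+\sum_{J'}v_jv_j^\top$ for the eigenvalues above $\delta$. Its rank is $O(\kappa)$, and $|Pv_j|^2\le C\delta$ for $j\notin J'$. Write $N_\eta=N'+N''$, where $N''=\sum_{j\notin J'}\hat g_jv_jv_j^\top$.

Lemma~\ref{lem:rect} applies to $T'(G)(I-P)$, and to the matrix with rows $g_j(Pv_j)^\top$, $j\notin J'$. Also, $\|\sum_{J'}\hat g_jv_jv_j^\top(I-P)\|\le C\sqrt\delta\max|g_j|$. For $\delta$ small enough, both $\|N'(I-P)\|$ and $\|N''P\|$ are therefore at most $c's/20$, with probability $1-O(m^{-2L})$. On this event, $N_\eta$ is within $c's/2$ of
\[
 PN_\eta P+(I-P)N''(I-P).
\]
The second block is at most $(1-a/2)s$, and the first is controlled by \eqref{eq:compress}. Since we may take $c'<a/2$, the result follows with $c=c'/2$.
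\end{proof}

\section{A comparison for Gaussian maxima}\label{sec:maxima}

Fix $0<c_*<a/100$ and put $x_1=(1-c_*)s$. Define
\[
 Y_j^0=\ip{\sigma_jv_j+\tfrac12Dv_j}G,\qquad Y_j=\Bigl(1+\frac{\rho_j}{100}\Bigr)Y_j^0,\qquad
 \lambda=\max\{x_1,Y_1,\ldots,Y_k\}.
\]
Let $\iota$ be the index attaining this maximum. If $\lambda=x_1$, there is no such index, and we set $\rho_\iota=0$. By \eqref{eq:basic},
\begin{equation}\label{eq:Y}
 \sigma_j+\tfrac12D_j=1-\tfrac12(1-\sigma_j)^2-\tfrac12e_j^2,\qquad
 1-C\rho_j\le\operatorname{Var}Y_j^0\le1-\rho_j/5.
\end{equation}

\begin{lemma}\label{lem:max}
For large $m$,
\[
 w_m-\E\lambda\ge\frac1C\Bigl(\frac\kappa{ms}+s\,\E\rho_\iota\Bigr)-O(m^{-2L}).
\]
\end{lemma}

\begin{proof}
Define $\lambda'$ in the same way as $\lambda$, with $50$ in place of $100$. Then $\lambda'\ge\lambda+s\rho_\iota/C$, so it suffices to bound $\E\lambda'$. Write its Gaussian variables as $r_j\ip{y_j}G$ with $|y_j|=1$, and put $\gamma_{ij}=\ip{y_i}{y_j}$. By \eqref{eq:tensor}, \eqref{eq:basic}, \eqref{eq:Y} and Lemma~\ref{lem:directions},
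\[
 1-C\rho_j\le r_j^2\le1-\rho_j/10,\qquad\ip{y_j}u\ge1,\qquad\sum_{i\ne j}\gamma_{ij}^2\le C\rho_j.
\]
Let $x_1\le t\le Cs$ and $t_j=t/r_j$. Then
\[
 \frac{\log\Phi(t_j)}{\log\Phi(t)}\le e^{-t^2\rho_j/20}\le1-\frac{\rho_j}{2\eta_0}.
\]
As $k\le m+C\sum\rho_j$ and $\eta_0$ is small, it follows that $P_0:=\prod_j\Phi(t_j)\ge\Phi(t)^{m-\kappa}$.

Let $P_\tau$ be the probability that standard Gaussian variables with correlations $\tau\gamma_{ij}$ all lie below their thresholds $t_j$. Plackett's identity \cite{Plackett} states that
\[
 \frac{dP_\tau}{d\tau}=\sum_{i<j}\gamma_{ij}\,\varphi_{ij}\,P^{ij}.
\]
Here $\varphi_{ij}$ is the joint density of variables $i,j$ at $(t_i,t_j)$, and $P^{ij}$ is the conditional probability of the remaining constraints. We have $|\varphi_{ij}-\varphi(t_i)\varphi(t_j)|\le|\gamma_{ij}|m^{-1.98}$.

Put $\Gamma_i=\sum_{l\ne i}|\gamma_{il}|\le C\sqrt{m\rho_i}$ and $\gamma_l=|\gamma_{il}|+|\gamma_{jl}|$. Conditioning changes the mean of variable $l$ by at most $Ct\gamma_l$, and the covariance of $l,l'$ by at most $C\gamma_l\gamma_{l'}$. Interpolate linearly between the conditional law's mean and covariance and those of the standard law. Along this path, the derivative of the probability is bounded by $m^{-0.99}$ in each mean or variance and by $m^{-1.98}$ in each other covariance. Indeed, these derivatives are controlled by the one- and two-dimensional densities at the thresholds, which stay at least $(1-2a)s$ standard deviations above the means. Thus
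\[
 \Bigl|P^{ij}-\frac{P_0}{\Phi(t_i)\Phi(t_j)}\Bigr|\le Cm^{-0.99}(\Gamma_i+\Gamma_j)+Cm^{-1.98}\sum_l\Gamma_l.
\]
With $b_j=\varphi(t_j)/\Phi(t_j)$, we conclude that
\[
 \frac{dP_\tau}{d\tau}=\frac{P_0}2\Bigl(\Bigl|\sum b_jy_j\Bigr|^2-\sum b_j^2\Bigr)+O(\kappa m^{-1.9}).
\]
Projection onto $u$ gives $|\sum b_jy_j|^2\ge(\sum b_j)^2/m$. Also $(1-Cs^2\rho_j)b\le b_j\le b$, where $b=\varphi(t)/\Phi(t)$. The bracket is therefore at least $-Cs^2b^2\kappa$, and
\[
 \PP\{\lambda'\le t\}\ge\Phi(t)^{m-\kappa}-O(\kappa m^{-1.9}).
\]
Integrate in $t$. The ranges $t<x_1$ and $t>Cs$ contribute $O(m^{-2L})$ to the comparison with $w_m$. On the interval where $1\le-m\log\Phi(t)\le2$, which has length at least $1/(Cs)$, we have $\Phi^{m-\kappa}-\Phi^m\ge\kappa/(Cm)$.
\end{proof}

\section{The differential inequality}\label{sec:ineq}

Write $W=\E h$ and $f=h-\lambda$. The constant $c_*$ in the definition of $\lambda$ is chosen below.

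\begin{proposition}\label{prop:main}
For large $m$, if $W\ge w_m-1$ and $\mathcal E\le1$, then
\[
 \mathcal E\ge2(W-w_m)+m^{-2}(\kappa+\E f^2)-m^{-L}.
\]
\end{proposition}

We will add terms of mean zero to the integrand of $\mathcal E-2\E f$ so that it becomes nonnegative up to controlled errors. Gaussian integration by parts gives, for locally Lipschitz $\phi$ with $\phi$ and $\nabla\phi$ of polynomial growth,
\begin{equation}\label{eq:ibp}
 \E[\phi\tr H]=\E[\phi h-\ip X{\nabla\phi}].
\end{equation}
We first note that $W\le3s$. Otherwise take $\phi=\min\{1,(h-\|N\|-2)_+\}$. We have $M^2\succeq2\phi I$ and $\E\ip X{DG}=\E\tr HD\le W$. The functions $h$ and $\|N\|$ are $1$-Lipschitz, and $\E\|N\|\le s+1$. Hence \eqref{eq:ibp} gives $\mathcal E\ge W-C>1$, a contradiction.

\subsection{Notation}

Choose the parameters in the following order. Let $c_0=c(\eta_0)$, and let $C_1$ be a large multiple of $1/c_0$. Take $\eta$ small in terms of $C_1$, and let $c=\min\{c_0,c(\eta)\}$. Take $R_0$ large in terms of $c$. Finally take $c_*$ small in terms of all these. Put
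\[
 R=R_0/s,\qquad\alpha=m^{-1/10},\qquad x_2=(1-a/10)s.
\]
Unless stated otherwise, $j$ ranges over $J_\eta$. Define
\[
 S_0=\{j\le k:g_j>x_0\},\qquad S=S_0\cap J_\eta,\qquad\chi_j=\min\{1,(g_j-x_2)_+\}.
\]
From now on $\partial_j$ is the derivative in direction $v_j$, and $X_j=\ip X{v_j}$, $H_{jj}=\ip{Hv_j}{v_j}$. Set
\[
 d_j=h-\sigma_jg_j,\qquad\Lambda_j=\lambda-Y_j\ge0,\qquad B_j=E_jG,\qquad\xi_j=\ip{Dv_j-D_jv_j}G.
\]
Thus $Mv_j=d_jv_j-B_j$, and $B_j,\xi_j$ are constant on lines parallel to $v_j$. Let $\bar d_j$ be the point of $[-R,R]$ nearest to $d_j$. We use Huber's function $\psi_j=2\bar d_jd_j-\bar d_j^{\,2}$, which satisfies
\begin{equation}\label{eq:huber}
 \psi_j=\bar d_j^{\,2}+2R|d_j-\bar d_j|,\qquad\partial_j\psi_j=2\bar d_j(X_j-\sigma_j).
\end{equation}

On the line through $G$ parallel to $v_j$, let $b_j$ be the value of $X_j$ at $g_j=x_0+1$. Put
\[
 p_j=(X_j-b_j)\one_{g_j>x_0+1}.
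\]
By convexity, $0\le p_j\le2$. Integration by parts along the line gives
\begin{equation}\label{eq:null}
 \E[\one_{g_j>x_0+1}H_{jj}\Psi]=\E[p_j(g_j\Psi-\partial_j\Psi)].
\end{equation}
Our errors will be compared with
\[
 \mathcal N=\frac\kappa m+\E\rho_\iota+\E f^2+\E\sum_jp_j\Lambda_j+\mathcal X,
 \qquad\mathcal X=\E\sum_{j\in S}(1-\chi_j)X_j^2.
\]
Call a nonnegative random variable \emph{negligible} if, for some fixed $\gamma>0$ and large $m$, its mean is at most $m^{-\gamma}(\mathcal N+m^{-L})$. This property survives multiplication by any fixed power of $s$.

\subsection{Exceptional events}

We need a polynomial approximation to a resolvent. Suppose that $|h|,\|N\|$ and all $|g_j|$, $j\le k$, are at most $Cs$, and that $h-N_{\eta_0}\succeq c_0s/2$. By the Weierstrass theorem, there are a polynomial $q$ approximating $(t-1+a)_+$, an integer $l_0$ and bounded functions $\gamma_l$, all independent of $m$, such that
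\begin{equation}\label{eq:poly}
 \Bigl\|(h-N_{\eta_0})^{-1}-\frac1s\sum_{l=0}^{l_0}\gamma_l(h/s)\widehat N^l\Bigr\|\le\frac cs,
 \qquad\widehat N=\frac Ns-\sum_{j\le k}q(g_j/s)v_jv_j^\top.
\end{equation}
For distinct $i,j\le k$, consider the polynomials
\begin{equation}\label{eq:list}
 c_{ij},\qquad\ip{Dv_i}{Dv_j},\qquad\ip{B_i}{B_j},\qquad\ip{v_i}{\widehat N^lB_j}\quad(0\le l\le l_0).
\end{equation}
Their second moments sum to $O(s^2\kappa)$. This follows from Lemma~\ref{lem:directions}, since $\|\widehat N\|$ has bounded moments and the matrix with columns $B_j=(N-\sigma_jg_j)v_j$ has norm at most $2\|N\|+2\max|g_j|$. Let $\eps_{ij}=\eps_{ji}$ be the largest of their $L^2$ norms for the pair $\{i,j\}$, multiplied by a large fixed power of $s$. Then
\[
 \sum_{i\ne j}\eps_{ij}^2\le s^{O(1)}\kappa,\qquad\text{and we put}\qquad\eps^2=\sum_{i\ne j\in S_0}\eps_{ij}^2.
\]

Let $\Omega_0$ be the event on which the following hold, with $i,j\le k$.
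\begin{enumerate}
\item $|h|,\|N\|,|g_j|\le Cs$ and $|B_j|+|\xi_j|\le Cse_j$.
\item $|S_0|\le m^{3a}$, and at most $m^{a/2}$ of the $g_j$ exceed $x_2-1$.
\item Every interval of length $2\alpha$ contains at most $C$ of the numbers $\sigma_jg_j$, $j\in S_0$.
\item The quantities \eqref{eq:list} are at most $\eps_{ij}$ in absolute value.
\end{enumerate}
Let $\Omega\subset\Omega_0$ be the event on which, in addition,
\[
 h\ge(1-4c_*)s,\qquad\eps\le\alpha^2,\qquad h-N_{\eta_0}\succeq c_0s/2,\qquad h-N_\eta\succeq cs/2.
\]
Let $\upsilon(h)$ equal $1$ below $(1-4c_*)s$, vanish above $(1-3c_*)s$, and be linear in between.

\begin{lemma}\label{lem:rare}
We have $\E[(1+\tr H)(m+|G|)^{20}\one_{\Omega_0^c}]=O(m^{-2L})$. Moreover,
\[
 (1+\tr H)\bigl(\alpha^{-4}\eps^2+\upsilon(h)+\one_{\Omega^c}\bigr)\quad\text{is negligible}.
\]
\end{lemma}

\begin{proof}
With suitable constants, each of the four conditions fails with probability at most any prescribed negative power of $m$. For the first, use Gaussian concentration. For the second, apply concentration to the $2$-Lipschitz functions $(\sum_j(g_j-t+1)_+^2)^{1/2}$, with $t=x_0$ and $t=x_2-1$. For the third, any $l$ of the $g_j$ have joint density $O(m^{-(1-3a)l})$ above $x_0-1$, when $l$ is fixed and $\eta_0$ is small. A union bound then gives $O(sm^{3al}\alpha^{l-1})$. For the fourth, use Gaussian hypercontractivity. To insert the weight $\tr H$, apply \eqref{eq:ibp} to piecewise linear cutoffs of the defining quantities. Their gradients have moments bounded by fixed powers of $m$. This proves the first assertion.

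For $i\ne j$ we have $\PP\{g_i,g_j>x_0-1\}\le m^{-2+5a}$. The same use of \eqref{eq:ibp} gives $\E[(1+\tr H)\eps^2]\le\kappa m^{-2+6a}$.

By Pr\'ekopa's theorem, $t\mapsto\log\PP\{h\le t\}$ is concave. Since $W\ge(1-o(1))s$, Gaussian concentration shows that its slope is at least $c_*s/2$ for $t\le(1-2c_*)s$. Hence
\[
 \PP\{h\le(1-3c_*)s\}\le m^{-c_*^2}\,\PP\{h\le(1-2c_*)s\}\le m^{-c_*^2}\,\E f^2,
\]
where the last step uses $\lambda\ge x_1$. With \eqref{eq:ibp}, this handles $\upsilon(h)$. Finally, $\lambda_{\max}(N_\eta)$ and $\lambda_{\max}(N_{\eta_0})$ are $C$-Lipschitz, so Proposition~\ref{prop:gap} and \eqref{eq:ibp} handle the two spectral conditions.
\end{proof}

All the integrands below are $O((1+\tr H)(m+|G|)^{20})$. We may therefore work on $\Omega_0$, and we do so without further mention. There $A_j:=Y_j-\sigma_jg_j$ satisfies
\begin{equation}\label{eq:A}
 d_j=f+\Lambda_j+A_j,\qquad|A_j|\le Cs\sqrt{\rho_j},\qquad|Y_j-g_j|\le|\xi_j|+Cs\rho_j.
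\end{equation}
In particular $g_\iota>x_2+1$ whenever $\iota$ exists.

\subsection{Estimates along lines}

\begin{lemma}\label{lem:lines}
We have $\E\sum_jb_j^2\one_{g_j>x_0+1}\le C\mathcal X$. The following are negligible:
\begin{gather*}
 \mathcal T_1=\sum_{g_j>x_2}|b_j|\bigl(|b_j|+|f|+\sqrt{\rho_j}+p_j\Lambda_j\bigr),\qquad
 \mathcal T_2=\sum_{\substack{i\ne j\in S\\ j\ne\iota}}\eps_{ij}|X_j|,\\
 \mathcal T_3=\alpha\sum_{j\in S}\bar d_j^{\,2}X_j^2,\qquad
 \mathcal T_4=\alpha\sum_j\chi_j(d_j^2+f^2)H_{jj}.
\end{gather*}
\end{lemma}

\begin{proof}
On each line parallel to $v_j$, monotonicity gives $X_j^2\ge b_j^2$ throughout at least one of the intervals $(x_0,x_0+1)$ and $(x_0+1,x_2)$. Comparing Gaussian measures proves the first assertion, and also
\begin{equation}\label{eq:b}
 \E\sum_jb_j^2\one_{g_j>x_2-1}\le m^{-1.7a}\mathcal X.
\end{equation}
For $\mathcal T_1$, use $|b|t\le m^ab^2+m^{-a}t^2$, the second condition of $\Omega_0$, and $\PP\{g_j>x_2\}\le m^{-1+a/5}$. For $\mathcal T_3$, the part with weight $1-\chi_j$ has mean at most $\alpha\mathcal X$. In the rest, \eqref{eq:A} gives $\bar d_j^{\,2}X_j^2\le C(b_j^2+f^2+p_j\Lambda_j+s^2\rho_j)$.

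Along a line parallel to $v_j$, the function $\Lambda_j$ decreases at rate at least $1/2$ until a point $g_j=\mu$. Beyond that point it vanishes and $\iota=j$. In $\mathcal T_2$, write $|X_j|\le(1-\chi_j)|X_j|+\chi_j|b_j|+p_j$. The first two contributions are negligible by $\eps_{ij}t\le\alpha t^2+\eps_{ij}^2/\alpha$ and $|S|\le m^{3a}$. For the third,
\[
 \eps_{ij}p_j\le\alpha p_j\Lambda_j+2\eps_{ij}\one_{\Lambda_j<\eps_{ij}/\alpha}.
\]
When $j\ne\iota$, the indicator confines $g_j$ to an interval of length $2\eps_{ij}/\alpha$ on each line. The condition $i\in S$ requires $g_i-c_{ij}g_j\ge x_0-C\sqrt{\eta_0}\,s$, an event independent of $g_j$. The indicators therefore contribute at most $\alpha^{-1}m^{-2+6a}\sum\eps_{ij}^2$ in mean.

For $\mathcal T_4$, by \eqref{eq:A} it suffices to treat the factors $s^2\rho_j$, $\Lambda_j^2$ and $f^2$. For the first, $\E\chi_jH_{jj}\le2\varphi(x_2)$. For the second, \eqref{eq:null} gives $\E\chi_j\Lambda_j^2H_{jj}\le Cs^2\E p_j\Lambda_j+O(m^{-2L})$. For the third, put
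\[
 u_j=|b_j|+|\partial_j\lambda-\one_{\iota=j}|.
\]
On a line, $|f'|\le p_j+u_j$ between $x_2-1$ and $\mu$, while $f'\le u_j$ beyond $\mu$, because $X_j\le1$. For $y\le\mu$, the bounds $0\le p_j\le2$ and $\Lambda_j(t)\ge(y-t)/2$ give
\[
 \Bigl(\int_{y'}^yp_j\Bigr)^2\le C\int_{y'}^yp_j\Lambda_j\qquad(y'\le y).
\]
Let $x_2\le x\le Cs$. To bound $f(x)$ from above, compare it with the values on $[x-1,x]$. To bound it from below, use the same interval if $x\le\mu$, and $[x,x+1]$ otherwise. This yields
\[
 f(x)^2\varphi(x)\le e^{Cs}\int_{x_2-1}^\infty(f^2+u_j^2+p_j\Lambda_j)\varphi.
\]
The integral of $H_{jj}$ along the line is at most $2$. Also $\sum_j(\partial_j\lambda-\one_{\iota=j})^2\le C\rho_\iota$ by Lemma~\ref{lem:directions}. Integrating over the lines and using \eqref{eq:b}, we find that $\E[\one_{\Omega_0}\sum\chi_jf^2H_{jj}]\le m^a(\mathcal N+m^{-L})$. The factor $\alpha$ makes this negligible.
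\end{proof}

\subsection{Matrix estimates}

In this subsection we work on $\Omega$. Let $V$ and $B$ have columns $v_j$ and $B_j$, $j\in S$. Let $P$ be the projection onto the orthogonal complement of the range of $V$, and let $M_0$ be $PMP$ acting on the range of $P$. Since $PNP=PN_\eta P$,
\[
 M_0\succeq cs/2,\qquad\|V^\top V-I\|\le\eps,\qquad\|V^\top B\|\le\eps.
\]
For $\zeta\in\R^S$, define
\[
 \|\zeta\|_*^2=\sum_{j\in S}(|B_j|^2+\nu_j)\zeta_j^2,\qquad\nu_j=\alpha\bar d_j^{\,2}+\alpha^{-3}\eps^2.
\]
The point of the next lemma is that its last bound involves $c_0$ and not the much smaller $c$.

\begin{lemma}\label{lem:resolvent}
For $\zeta\in\R^S$,
\[
 |B\zeta|\le C\|\zeta\|_*,\qquad|DV\zeta|^2\le C\sum(\rho_j+\nu_j)\zeta_j^2,\qquad
 |M_0^{-1}PB\zeta|\le\frac C{c_0s}\|\zeta\|_*.
\]
\end{lemma}

\begin{proof}
At most $C$ indices have $|d_j|\le\alpha$, and for these we use Cauchy--Schwarz. On the remaining indices, the off-diagonal parts of the Gram matrices of $(B_j)$ and $(Dv_j)$ have norm at most $\eps$, and $\eps\le\alpha^3+\alpha^{-3}\eps^2\le\nu_j$. This proves the first two bounds.

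Put $y=(h-N_{\eta_0})^{-1}B\zeta$, so that $|y|\le C\|\zeta\|_*/(c_0s)$. By \eqref{eq:poly} and the fourth condition of $\Omega_0$,
\[
 \Bigl(\sum_{i\in S_0\setminus S}\ip{v_i}y^2\Bigr)^{1/2}\le\frac{Cc}s\|\zeta\|_*.
\]
For $z$ in the range of $P$,
\[
 \ip{B\zeta}z=\ip y{Mz}+\sum_{i\in S_0\setminus S}(g_i-x_0)\ip{v_i}y\ip{v_i}z.
\]
Here $|Mz|\le|M_0z|+2|B^\top z|$ and $|z|\le2|M_0z|/(cs)$. Therefore
\[
 |\ip{B\zeta}z|\le\frac C{c_0s}\|\zeta\|_*\bigl(|M_0z|+|B^\top z|\bigr).
\]
Since $\|\zeta\|_*\le C\sqrt\eta\,s|\zeta|$ and $\eta$ is small in terms of $c_0$, taking the supremum over unit $\zeta$ gives $|B^\top z|\le|M_0z|$. Substituting this back proves the third bound.
\end{proof}

With a large absolute constant $C_2$, put
\[
 \beta_j=\frac{C_1}s(|B_j|^2+\xi_j^2),\qquad\ell_j=R\beta_j+10^{-4}\rho_j,\qquad
 \Psi_j=\psi_j-\ell_j-C_2(1-\chi_j).
\]
Also put $\Pi=\sum\chi_jv_jv_j^\top$ and $\omega=f/\lambda$. These definitions, and the following two, are made for all $G$:
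\begin{align*}
 \mathcal A&=\tr\bigl(H[M^2-(I-\Pi)(D+2\omega)]\bigr)-\sum_j\one_{g_j>x_0+1}\Psi_jH_{jj},\\
 \mathcal B&=2\ip X{MX}-2\ip{(I-\Pi)X}{\nabla\omega}-\sum_{j\in S}(2d_j-\beta_j-1+\chi_j)X_j^2.
\end{align*}
On $\Omega_0$, if $h\ge(1-4c_*)s$ and $x_0<g_j\le x_2+1$, the choice of $\eta$ and $R_0$ ensures that
\begin{equation}\label{eq:deep}
 d_j\ge as/20,\qquad\beta_j\le as/100,\qquad\Psi_j\ge aR_0/50.
\end{equation}

\begin{lemma}\label{lem:matrix}
On $\Omega$, up to negligible terms, $\mathcal A\ge0$ and $\mathcal B\ge-O(\rho_\iota/s)$.
\end{lemma}

\begin{proof}
For $z\in\R^m$, put $\zeta=V^\top z$ and write $z=Vx+Pz$, where $x=(V^\top V)^{-1}\zeta$. Then $|x-\zeta|\le C\eps|\zeta|$ and $\|x\|_*\le2\|\zeta\|_*$. The vector $z'=(I-\Pi)z$ satisfies
\begin{equation}\label{eq:zprime}
\begin{aligned}
 |z'|^2&\le|Pz|^2+3\sum(1-\chi_j)\zeta_j^2+C\eps^2|z|^2,\\
 \ip{z'}{\Pi z}&=\sum\chi_j(1-\chi_j)\zeta_j^2-\sum_{i\ne j}\chi_i\chi_jc_{ij}\zeta_i\zeta_j.
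\end{aligned}
\end{equation}

\emph{The term $\mathcal A$.} Put $\tau_j=\bar d_j\zeta_j$ and $r=PMz=M_0Pz-PBx$. Testing the component of $Mz$ in the range of $V$ against $V\tau$ gives
\[
 |Mz|^2\ge|r|^2+2\ip{V\tau}{Mz}-|V\tau|^2
 \ge|r|^2+\sum\psi_j\zeta_j^2-2\ip{B\tau}{Pz}-C\eps|\tau||z|.
\]
We have $|M_0Pz|\le|r|+C\|\zeta\|_*$ and $\|\tau\|_*\le R\|\zeta\|_*$. By Lemma~\ref{lem:resolvent},
\[
 |\ip{B\tau}{Pz}|\le\frac{CR}{c_0s}\|\zeta\|_*(|r|+\|\zeta\|_*),\qquad
 |Pz|^2\le\frac C{c^2s^2}(|r|^2+\|\zeta\|_*^2).
\]
Taking $R_0\ge C_2/c^2$, we obtain
\begin{equation}\label{eq:Mz}
 |Mz|^2\ge\sum\psi_j\zeta_j^2+C_2|Pz|^2-\frac{C_1R}s\|\zeta\|_*^2-\alpha|\tau|^2-C\alpha^{-1}\eps^2|z|^2.
\end{equation}
Next write $z=z'+\Pi z$, and use $\|D\|\le1$, $|\omega|\le C$, the second bound of Lemma~\ref{lem:resolvent} and \eqref{eq:zprime}. For $C_2$ large enough,
\begin{align*}
 \ip{z'}{(D+2\omega)z}\le{}&(C_2-1)\Bigl(|Pz|^2+\sum(1-\chi_j)\zeta_j^2\Bigr)\\
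 &+\sum(10^{-4}\rho_j+\nu_j+\alpha\chi_jf^2)\zeta_j^2+C\alpha^{-1}\eps^2|z|^2.
\end{align*}
Subtract this from \eqref{eq:Mz}. The terms $C\alpha\bar d_j^{\,2}(1-\chi_j)\zeta_j^2$ are absorbed by the spare $(1-\chi_j)\zeta_j^2$, so the difference is at least
\[
 \sum_{j\in S}\Psi_j\zeta_j^2-C\alpha\sum\chi_j(d_j^2+f^2)\zeta_j^2-C\alpha^{-3}\eps^2|z|^2.
\]
Sum over a spectral decomposition of $H\succeq0$. By \eqref{eq:deep}, the terms with $g_j\le x_0+1$ may be dropped. Thus $\mathcal A\ge-C\mathcal T_4-C\alpha^{-3}\eps^2\tr H$.

\emph{The term $\mathcal B$.} Take $z=X$. At least one member of each pair of distinct indices differs from $\iota$, so
\[
 \ip X{MX}=\sum_{j\in S}d_jX_j^2+O(s\mathcal T_2+s\eps^2)-2\ip{Bx}{PX}+\ip{PX}{M_0PX}.
\]
By Lemma~\ref{lem:resolvent}, $\ip{PBx}{M_0^{-1}PBx}\le C\|\zeta\|_*^2/(c_0s)$. Completing the square with half of the last term gives
\[
 2\ip X{MX}\ge\sum_{j\in S}(2d_j-\beta_j)X_j^2+\frac{cs}2|PX|^2-O(s\mathcal T_2+\mathcal T_3+\alpha^{-3}\eps^2).
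\]
Now $\nabla\omega=X/\lambda-h\nabla\lambda/\lambda^2$. If $\iota\in J_\eta$, then $\chi_\iota=1$, so $|\ip{z'}{v_\iota}|\le\mathcal T_2$, while $|\nabla\lambda-v_\iota|^2\le C\rho_\iota$. If $\iota$ exists and lies outside $J_\eta$, then $\rho_\iota\ge\eta^2/4$. If it does not exist, $\nabla\lambda=0$. In each case \eqref{eq:zprime} gives
\[
 |\ip{z'}{\nabla\omega}|=O(1/s)\Bigl(|PX|^2+\sum_{j\in S}(1-\chi_j)X_j^2+\rho_\iota+\mathcal T_2+\eps^2\Bigr).
\]
The bound on $\mathcal B$ follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Since $\omega\ip XG=f+f^2/\lambda$,
\[
 \mathcal E-2\E f-2\E\frac{f^2}\lambda=\E\bigl[\tr(HM^2)+2\ip X{MX}-\ip X{(D+2\omega)G}\bigr].
\]
In the last term write $X=\Pi X+(I-\Pi)X$, and integrate the second part by parts. Then apply \eqref{eq:null} to each $\Psi_j$. This gives the exact identity
\begin{equation}\label{eq:identity}
 \mathcal E-2\E f-2\E\frac{f^2}\lambda=\E\Bigl[\mathcal A+\mathcal B+\sum_{j\in S}Z_j\Bigr],
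\end{equation}
where
\begin{align*}
 Z_j={}&(2d_j-\beta_j-1+\chi_j)X_j^2+p_j(g_j\Psi_j-\partial_j\Psi_j)\\
 &-\chi_jX_j(\ip{Dv_j}G+2\omega g_j)+(\partial_j\chi_j)X_j(D_j+2\omega).
\end{align*}
On $\Omega_0\setminus\Omega$, the bound $\sum v_jv_j^\top\preceq2I$ gives $\mathcal A+\mathcal B\ge-O(s)(1+\tr H)$. This loss is negligible by Lemma~\ref{lem:rare}. On $\Omega$ we use Lemma~\ref{lem:matrix}. It remains to estimate $Z_j$ on $\Omega_0$, and we drop the index $j$.

\emph{Case 1: $h\ge(1-4c_*)s$ and $g\le x_2+1$.} By \eqref{eq:deep}, the coefficient of $X_j^2$ is at least $1$, and $g\Psi\ge aR_0s/100$. After substituting $X_j=p+b$ in the last two terms of $Z$, all other coefficients of $p$ are at most $Cs$ in absolute value. Since $\Lambda\le Cs$ and $R_0$ is large, $Z\ge X_j^2+p\Lambda$, with total error $O(s\mathcal T_1)$.

\emph{Case 2: $h\ge(1-4c_*)s$ and $g>x_2+1$.} We first bound $\ell$. Put
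\[
 q_j=\Bigl(|B_j|^2+\xi_j^2-8e_j^2\bigl(s(s-g_j)_++c_*s^2\bigr)\Bigr)_+.
\]
If $e_j>0$, then $(|B_j|^2+\xi_j^2)/e_j^2$ is a nonnegative Gaussian quadratic form of trace at most $2$, independent of $g_j$. Its tail at $t$ is at most $Ce^{-t/8}$. Hence
\[
 \E q_j\le Ce_j^2\,\E e^{sg_j-s^2-c_*s^2}=Ce_j^2m^{-1-2c_*},
\]
and $\sum q_j$ is negligible. We have $s-g\le d+4c_*s$ and $Rd_+\le\psi+R^2$. The choice of $\eta$ and $c_*$ therefore gives
\begin{equation}\label{eq:ell}
 \ell\le10^{-3}(\psi+\rho)+O(q_j),\qquad\xi^2/s\le\beta\le s\ell/R_0.
\end{equation}

Here $\chi=1$. By \eqref{eq:A}, replacing $X_j$ by $p$ in $Z$ causes a total error $O(s\mathcal T_1)$. By \eqref{eq:huber}, the result is $p$ times
\begin{equation}\label{eq:bracket}
 g(\psi-\ell)-\beta p+2(p-\sigma)(d-\bar d)+\bigl[2\sigma d-\ip{Dv}G-2\omega g\bigr].
\end{equation}
Put $t=1-g/\lambda=(\Lambda+Y-g)/\lambda$. Since $f=d-\Lambda-A$ and $A=\frac12\ip{Dv}G+\rho Y^0/100$, the square bracket equals
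\[
 \frac{2g}\lambda\Lambda+\frac{\rho Y^0}{50}+2(\sigma-1+t)d-2tA.
\]
Thus the positive terms in \eqref{eq:bracket} are at least $g\psi+\Lambda/C+g\rho/60$. By \eqref{eq:A}, we have $|t|\le C(\Lambda+|\xi|)/s+C\rho$, and hence $|\sigma-1+t|\le C(\sqrt\rho+\Lambda/s)\le C$. Together with \eqref{eq:huber}, this gives
\begin{align*}
 |d-\bar d|&\le s\psi/R_0,\\
 |(\sigma-1+t)d|&\le C(s\psi/R_0+\psi+\rho+R\Lambda/s),\\
 |tA|&\le C\sqrt\eta\,(\Lambda+s\rho)+10^{-4}s\rho+C\xi^2/s.
\end{align*}
These terms, $g\ell$ and $\beta p$ are absorbed by the positive terms, in view of \eqref{eq:ell}. So \eqref{eq:bracket} is at least $\Lambda/C-O(sq_j)$.

\emph{Case 3: $h<(1-4c_*)s$.} Here $\sum Z_j\ge-O(s)(1+\sum p_j+\mathcal T_1)$. Apply \eqref{eq:null} with $\Psi=\upsilon(h)$. Since $-O(1/s)\le\upsilon'\le0$ and $p_jX_j\ge-b_j^2/4$, Lemma~\ref{lem:lines} gives
\[
 x_0\,\E\Bigl[\upsilon(h)\sum p_j\Bigr]\le2\E[\upsilon(h)\tr H]+O(\mathcal X/s).
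\]
The loss in this case is therefore $O(\mathcal X/s)$, apart from negligible terms.

Finally, $\E f=(W-w_m)+(w_m-\E\lambda)$. Insert Lemma~\ref{lem:max} and the preceding bounds in \eqref{eq:identity}, and use $\lambda\le Cs$ on $\Omega_0$. For some fixed $\gamma>0$ we obtain
\[
 \mathcal E\ge2(W-w_m)+\frac{\mathcal N}{Cs}-m^{-\gamma}(\mathcal N+m^{-L}).
\]
This proves Proposition~\ref{prop:main}. \qed

\section{Bodies close to a simplex}\label{sec:local}

The error $m^{-L}$ is removed by the following local result.

\begin{proposition}\label{prop:local}
Let $m$ be large. Suppose that $K$ is not a simplex but contains a simplex of volume at least $(1-m^{-100})\vol(K)$. Then $\mathcal W_n(K)<w_m/\vol(\Delta)^{1/n}$.
\end{proposition}

\begin{proof}
After an affine map, $\Delta$ is a simplex of maximal volume in $K\subset\{\sum x_j=1\}$. Denote its vertices by $\mathbf e_i$. Maximality gives $x_i\le1$ on $K$. Put
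\[
 \delta=\frac{\vol(K)}{\vol(\Delta)}-1,\qquad\epsilon=\max_{x\in K}\sum_j(x_j)_-.
\]
The convex hull of $\Delta$ and $x$ has volume $(1+\sum(x_j)_-)\vol(\Delta)$, so $0<\epsilon\le\delta\le2m^{-100}$. For $i\ne j$, let $\delta_{ij}$ be the maximum of $(x_j)_-$ over the points of $K$ with $x_i\ge1-\sqrt\epsilon$.

We first bound the volume. Fix $j$. For each $i\ne j$, choose such a point $x^i$ with $x^i_j=-\delta_{ij}$. It is within $4\sqrt\epsilon$ of $\mathbf e_i$ in $\ell_1$. The simplex spanned by $\mathbf e_j$ and the $x^i$ therefore has volume at least $(1-4m\sqrt\epsilon)\vol(\Delta)$. A uniform point of this simplex, with barycentric coordinates $\beta_i$, has negative $j$-th coordinate with probability
\[
 \PP\Bigl\{\beta_j<\sum_{i\ne j}\beta_i\delta_{ij}\Bigr\}=1-\prod_{i\ne j}(1+\delta_{ij})^{-1}.
\]
If its $l$-th coordinate is also nonpositive, then $\beta_j\le\epsilon$ and $\beta_l\le4\sqrt\epsilon$. This has probability at most $4m^2\epsilon^{3/2}$. The regions in which only the $j$-th coordinate is negative are disjoint and lie outside $\Delta$. Summing over $j$ gives
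\begin{equation}\label{eq:localvol}
 \sum_{i\ne j}\delta_{ij}\le\delta+Cm^4\epsilon^{3/2}.
\end{equation}

Next suppose that $G_i$ is the largest coordinate of $G$, and let $\Gamma$ be its distance from the second largest. For $x\in K$,
\[
 \ip xG-G_i\le\sum_{j\ne i}(x_j)_-(G_i-G_j-\Gamma)-(1-x_i)\Gamma.
\]
If $x_i\ge1-\sqrt\epsilon$, this is at most $\sum_j\delta_{ij}(G_i-G_j-\Gamma)$. Otherwise it is at most $(2\epsilon|G|-\sqrt\epsilon\,\Gamma)_+$, which has mean at most $Cm^3\epsilon^{3/2}$. By symmetry, the integral of $G_i-G_j$ over the event that $G_i$ is largest equals $w_m/n$. The integral of $\Gamma$ over this event is at least $1/(Cm^3)$. With \eqref{eq:localvol}, we obtain
\[
 \frac{w(K)}{w_m}\le1+(1-m^{-3})\frac\delta n+Cm^4\delta^{3/2}<(1+\delta)^{1/n}.\qedhere
\]
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Put $\mathcal W_*=w_m/\vol(\Delta)^{1/n}$. For a regular simplex $S\subset\R^n$, symmetry gives $\E[\nabla h_S(G)G^\top]=(w(S)/n)I$. If $A$ is positive definite, then
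\[
 w(AS)\ge\E\ip{A\nabla h_S(G)}G=\frac{\tr A}n\,w(S)\ge(\det A)^{1/n}w(S).
\]
By polar decomposition, $\mathcal W_n=\mathcal W_*$ for every simplex, and the infimum is attained. It remains to show that a body $K$ with $\mathcal W_n(K)\ge\mathcal W_*$ is a simplex.

Choose $K'\subset K$ with smooth support function, so close to $K$ that both its volume and its value of $\mathcal W_n$ are at least $1-m^{-2L}$ times those of $K$. Apply Section~\ref{sec:barrier} to $K'$. By Lemma~\ref{lem:volume},
\begin{equation}\label{eq:start}
 W(\theta_0)\ge(1-m^{-2L})\,w_m\,e^{(U(\theta_0)-F(\theta_0))/n}\ge w_m-m^{-L}.
\end{equation}

The function
\[
 \mathcal R(\theta)=F(\theta)-F(\theta_0)-\ip{\nabla F(\theta_0)}{\theta-\theta_0}
\]
is nonnegative and has compact sublevel sets in $\mathcal D$. Also $W\le\sqrt m$. Hence, for $0<\delta\le1/m$, the function $W-\delta\mathcal R$ has a maximum point $\theta_\delta$. At this point $W(\theta_\delta)\ge W(\theta_0)$, and Lemma~\ref{lem:laplace} gives $\mathcal E\le\delta m$. Proposition~\ref{prop:main} yields
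\begin{equation}\label{eq:atmax}
 2(W(\theta_\delta)-w_m)+m^{-2}(\kappa+\E f^2)\le\delta m+m^{-L}.
\end{equation}
Letting $\delta\downarrow0$ gives $\sup W\le w_m+m^{-L}$. By \eqref{eq:start}, it follows that
\begin{equation}\label{eq:UF}
 U(\theta_0)-F(\theta_0)\le m^{2-L}.
\end{equation}

Now take $\delta=m^{-L/2}$ and write $\theta_1=\theta_\delta$. Then $\mathcal R(\theta_1)\le2m^{-L/2}$, and \eqref{eq:atmax} gives $\kappa+\E f^2\le m^{4-L/2}$ at $\theta_1$. In particular $k=m$, and the Gram matrix of the $v_j$ is within $C\sqrt\kappa$ of the identity.

We next find points of $K'_{\theta_1}$ near the $v_j$. The event $\{\iota=j,\ |g_j|\le2s\}$ has probability at least $m^{-2}$. On it, $j$ also attains the maximum at $G+v_j$, so
\[
 f(G+v_j)-f(G)\le h(v_j)-1+C\kappa.
\]
Translation by $v_j$ changes the Gaussian density on this event by a factor of at most $e^{Cs}$. Hence $(1-h(v_j))^2\le m^3\E f^2+C\kappa^2$. Since $K'_{\theta_1}$ lies in the unit ball, it contains points $x^j$ with
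\[
 |x^j-v_j|^2\le2(1-h(v_j))\le m^{5-L/4}.
\]
Thus $|\det(x^1,\ldots,x^m)|\ge1-m^{-110}$. These points span a simplicial subcone of $\mathcal C$. Its logarithmic Laplace transform $U_1$ satisfies $U_1(\theta_1)-F(\theta_1)=\log|\det(x^1,\ldots,x^m)|$.

Let $r$ be the length of $\theta_1-\theta_0$ in the metric $\nabla^2F(\theta_0)$. Self-concordance gives $r-\log(1+r)\le\mathcal R(\theta_1)$ \cite[Theorem~4.1.7]{Nesterov}, so $r\le Cm^{-L/4}$. On $\mathcal C$ we have $|\ip{\theta_1-\theta_0}x|\le r\ip{\theta_0}x$. Consequently both $U_1$ and $F$ change by at most $Cm^{1-L/4}$ between $\theta_1$ and $\theta_0$. Together with \eqref{eq:UF}, this gives
\[
 U_1(\theta_0)\ge U(\theta_0)-Cm^{-110}.
\]
The section of the subcone at $\theta_0$ is therefore a simplex in $K$ of volume at least $(1-m^{-100})\vol(K)$. By Proposition~\ref{prop:local}, $K$ is a simplex. This proves Theorem~\ref{thm:main}. \qed

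\end{document}
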